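# The cost of a continuous inequality constraint in global optimal control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the work needed to solve a nonlinear optimal control problem globally to accuracy $\epsilon$. The horizon, the bounds on the data, and the numbers $n$ of states and $r$ of controls are fixed. For Lipschitz data and a continuous inequality constraint on the state and the control, we give a randomized algorithm that uses $\epsilon^{-(n+r+4)}$ operations, up to logarithmic factors. With high probability, it returns a piecewise constant control that is feasible at all times and costs at most $\epsilon$ more than any measurable control satisfying the constraint with margin $\epsilon$, provided one exists. If the constraint is absent and the data have Lipschitz state derivatives, a second algorithm lowers the exponent to $n/2+r+8$. Under the randomized strong exponential time hypothesis, the two exponents cannot be reduced below $n-3$ and $(n-3)/2$, even for polynomial data and one control. Under this hypothesis, therefore, one continuous constraint doubles the exponent in the curse of dimensionality, up to an additive term independent of $n$.

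*Key words:* Optimal control, Continuous constraints, Control parametrization, Dynamic programming, Computational complexity.

## 1 Introduction

Limits on temperature, load or clearance usually apply at every instant of a process. In an optimal control problem, such a limit becomes a continuous inequality constraint. These constraints are widely held to make a problem much harder. In this paper, we measure how much harder, when a globally near-optimal control is required.

Control parametrization was applied to continuous constraints by Goh & Teo (1988) and Teo & Jennings (1989). Loxton, Teo, Rehbock, & Yiu (2009) treated constraints involving both the state and the control. Under a strict feasibility assumption, they proved that the costs of the best piecewise constant controls converge to the optimal cost. Their theorem concerns global solutions of nonconvex approximate problems, and their Remark 5.1 notes that such solutions may be hard to find. Later methods guarantee the feasibility of a local solution (Fu, Faust, Chachuat, & Mitsos (2015)) or search globally by branch and bound (Houska & Chachuat (2014)).

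Dynamic programming gives global solutions with work polynomial in $1/\epsilon$. The exponent is often quoted as the state dimension $n$, but the general error estimates give more, because a grid error is committed at each of about $1/\epsilon$ time steps. The estimates for monotone and set-valued schemes require a grid spacing of $\epsilon^2$, and hence $\epsilon^{-2n}$ grid points (Crandall & Lions (1984), Beyn & Rieger (2007), Bokanowski, Forcadel, & Zidani (2010)). When interpolation is combined with a first-order time error, $\epsilon^{-3n/2}$ points suffice (see González & Tidball (1992)).

More is known for problems without continuous constraints. About $\epsilon^{-n/2}$ max-plus basis functions represent one smooth value function (Gaubert, McEneaney, & Qu (2011)), but the projection error again accumulates in time (Akian, Gaubert, & Lakhoua (2008)). Estimates linear in both mesh sizes, which correspond to $\epsilon^{-n}$ points, are reported by de Frutos & Novo (2026) and Alla & Mayer (2026); see also Remark 4.1. Matching upper and lower bounds were obtained by Chow & Tsitsiklis (1989, 1991) for discrete-time stochastic systems. Their model requires transition densities, which deterministic systems lack.

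We prove the following bounds on the exponent of $1/\epsilon$, for fixed $n$, $r$, horizon and data bounds.

| Problem | Data assumed by the algorithm | Exponent achieved | Conditional lower bound |
|---|---|---|---|
| One continuous constraint | Lipschitz | $n+r+4$ | $n-3$ |
| No continuous constraint | Lipschitz, with Lipschitz state derivatives | $n/2+r+8$ | $(n-3)/2$ |

The algorithms are randomized, and their exponents count arithmetic operations. The first returns an exactly feasible control and competes with all measurable controls having constraint margin $\epsilon$. Neither requires convexity, controllability, or regularity of an optimal control. The lower bounds assume the randomized strong exponential time hypothesis (SETH). They hold for polynomial data, so further smoothness does not help. We know of no earlier algorithm attaining either leading term in this generality.

The main idea is to attach decisions to a grid without ever rounding the state. The decisions are tuned by multiplicative weights (Arora, Hazan, & Kale (2012)), which Even-Dar, Kakade, & Mansour (2009) applied to finite Markov decision processes. Our analysis averages over translates of a trajectory, in the spirit of the shaking argument of Krylov (2000). It also uses the near translation invariance of Gaussian lattice sums (Maz'ya & Schmidt (1996)). The second algorithm adds adjoint error correction (Pierce & Giles (2000)) and the parametrization of monotone graphs due to Minty (1962). The lower bounds rest on a theorem of Abboud, Bringmann, Hermelin, & Shabtay (2022).

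## 2 Problem formulation

After normalizing the horizon, the initial state and the control bounds, we consider the system

$$\dot x(t)=f(x(t),u(t)),\quad t\in[0,1],\qquad x(0)=0, \tag{2.1}$$

where $x(t)\in\mathbb R^n$ and $u(t)\in\Upsilon:=[-1,1]^r$. Every measurable $u:[0,1]\to\Upsilon$ is *admissible*. Its trajectory is $x(\cdot|u)$, and its cost is

$$J(u):=\Phi(x(1|u)).$$

We say that $u$ has *margin* $\epsilon\ge0$ if

$$h(x(t|u),u(t))\ge\epsilon\quad\text{for almost all }t\in[0,1]. \tag{2.2}$$

Let $J^*_\epsilon$ be the infimum of $J$ over these controls. Thus $J_0^*$ is the optimal cost.

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. A constant $L\ge1$ is given. The first assumption below holds throughout, and the second is used only where stated.

**Assumption 2.1.** On $\{\|x\|\le 2L\}\times\Upsilon$, the functions $f$, $h$ and $\Phi$ are bounded by $L$ and are $L$-Lipschitz.

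**Assumption 2.2.** On the same set, $f_x$ and $\nabla\Phi$ exist and are $L$-Lipschitz in $x$.

**Problem P.** Given $\epsilon\in(0,1)$ with $J^*_\epsilon<\infty$, find a piecewise constant admissible control $u$ such that

$$h(x(t|u),u(t))\ge0\quad\text{for all }t\in[0,1],\qquad J(u)\le J^*_\epsilon+\epsilon,$$

and a number $\hat J$ with $|\hat J-J(u)|\le\epsilon$.

**Problem P$_0$.** Solve Problem P when $h\equiv1$. In this case, $J_\epsilon^*=J_0^*$.

**Remark 2.1.** If an optimal control is an $L^1$ limit of controls with positive margins, as in Assumption 6.1 of Loxton et al. (2009), then $J^*_\epsilon\to J_0^*$ as $\epsilon\to0$. If margin $\epsilon$ can be reached within $L^1$ distance $O(\epsilon)$, then $J^*_\epsilon=J_0^*+O(\epsilon)$. Both facts follow from Gronwall's inequality. Several constraints are covered by taking $h$ to be their minimum.

Trajectories stay in $\{\|x\|\le L\}$. When constructing the algorithms, we may therefore multiply the data by a piecewise polynomial $C^2$ cutoff and enlarge $L$, so that the assumptions hold on $\mathbb R^n\times\Upsilon$.

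Constants in $O(\cdot)$ depend only on $n$, $r$ and $L$. The notation $\tilde O(\cdot)$ also hides a power of a logarithm, whose exponent may depend on $n$. An *operation* is an arithmetic operation, comparison, rounding, memory access, random draw, or evaluation of the data or of the derivatives in Assumption 2.2. Bit complexity is treated in Remark 6.1.

## 3 Problem approximation

Let $p$ be a large integer, $\tau:=1/p$, and $\Upsilon^p:=\Upsilon\cap\tau\mathbb Z^r$. A *word* is a sequence $\omega=(\sigma_0,\dots,\sigma_{p-1})$ in $\Upsilon^p$. It defines the control $u^\omega$ equal to $\sigma_k$ on $[k\tau,(k+1)\tau)$, with $u^\omega(1)=\sigma_{p-1}$. It also defines the Euler recursion

$$x_{k+1}=x_k+\tau f(x_k,\sigma_k). \tag{3.1}$$

We need one control value per step to suffice, even though the velocity sets may be nonconvex. For this, we use the following result of Bárány & Grinberg (1981).

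**Lemma 3.1.** Let $C_0,C_1,\dots$ be subsets of the unit ball of an $n$-dimensional normed space, each containing $0$ in its convex hull. Then there exist $c_k\in C_k$ such that every partial sum $c_0+\dots+c_k$ has norm at most $2n$.

**Theorem 3.1.** If $u$ has margin $\epsilon$, then there is a word whose Euler sequence from $x_0=0$ satisfies

$$\|x_k-x(k\tau|u)\|=O(\tau)\quad(k\le p),\qquad h(x_k,\sigma_k)\ge\epsilon-O(\tau)\quad(k<p).$$

**Proof.** Put $\xi_k:=x(k\tau|u)$. Let $I_k$ be the set of times in $[k\tau,(k+1)\tau]$ at which the inequality in (2.2) holds. The mean

$$m_k:=p\int_{I_k}f(\xi_k,u(t))\,dt$$

lies in the convex hull of $\{f(\xi_k,u(t)):t\in I_k\}$. By Lemma 3.1, there are $t_k\in I_k$ for which all partial sums of $f(\xi_k,u(t_k))-m_k$ have norm at most $4nL$.

Let $\sigma_k\in\Upsilon^p$ be nearest to $u(t_k)$. Since $\xi_{k+1}-\xi_k=\tau m_k+O(\tau^2)$, we obtain

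$$\xi_k=\tau\sum_{j<k}f(\xi_j,\sigma_j)+O(\tau).$$

The discrete Gronwall inequality gives $\|x_k-\xi_k\|=O(\tau)$. Hence $(x_k,\sigma_k)$ is within $O(\tau)$ of $(x(t_k|u),u(t_k))$, which proves the second estimate. $\square$

**Lemma 3.2.** Let $\omega$ be a word. Suppose that $z_{k+1}=z_k+\tau v_k$, where $\|z_0\|\le\delta$ and $\|v_k-f(z_k,\sigma_k)\|\le\delta$ for all $k$. Then

$$\|x(t|u^\omega)-z_k\|=O(\delta+\tau)\quad\text{whenever }|t-k\tau|\le\tau.$$

**Proof.** The piecewise linear interpolant of the $z_k$ satisfies (2.1) with a defect of size $O(\delta+\tau)$. Apply Gronwall's inequality. $\square$

## 4 Transforming the approximate problem

Rounding the state to a grid of spacing $\ell$ at every step can cause a total error of order $p\ell$. By Lemma 3.2, rounding the velocity causes an error of only $O(\ell)$. However, the states then fill a much finer lattice. We now describe policies that act on the fine lattice but are stored on the coarse one.

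Let $d\in\{n,2n\}$ and $\ell>0$. Define

$$\mathbb G:=\ell\mathbb Z^d,\qquad \mathbb F:=\tau\ell\mathbb Z^d,\qquad \mu:=\lceil\log p\rceil,\qquad \rho:=\mu^2\ell .$$

The next lemma says that a suitable cloud of radius $\rho$, centred anywhere in $\mathbb F$, is almost a mixture of clouds centred in $\mathbb G$. It is proved in the appendix.

**Lemma 4.1.** There are probability distributions $\kappa$ and $\bar\kappa$ on $\{y\in\mathbb F:\|y\|\le\rho\}$ with the following property. For each $z\in\mathbb F$, some probability distribution $\pi_z$ on $\{a\in\mathbb G:\|a-z\|\le\rho\}$ satisfies

$$\sum_{y\in\mathbb F}\Big|\sum_a\pi_z(a)\kappa(y-a)-\bar\kappa(y-z)\Big|=O(p^{-2}). \tag{4.1}$$

Both $\kappa$ and $\bar\kappa$ are products of explicit one-dimensional distributions whose probabilities are multiples of $p^{-4}$.

A *move* is a quadruple $e=(j,a,\sigma,v)$. It consists of a stage $j<p$, a base point $a\in\mathbb G$, a control value $\sigma\in\Upsilon^p$, and a velocity $v\in\mathbb G$. The transformed problem is specified by:

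- a set $\mathcal E$ of at most $p^{O(1)}$ moves;
- a running cost $c(z,\sigma,v)$ with $|c|\le B\tau$;
- a terminal cost $\psi(z)$ with $|\psi|\le B$.

Here, $B=O(1)$.

Positive weights $w=(w_e)_{e\in\mathcal E}$ define a random *run* as follows. At stage $j<p$ and position $z\in\mathbb F$, choose a move $e=(j,a,\sigma,v)$ with probability proportional to

$$w_e\,\kappa(z-a). \tag{4.2}$$

Pay $c(z,\sigma,v)$, and continue from $z+\tau v$ at stage $j+1$. If all the numbers (4.2) vanish, the run is *stuck*: it pays $B$ and stops. At stage $p$, it pays $\psi(z)$ and stops. Let $W_j^w(z)$ be the expected total cost of a run from $(j,z)$.

A *guide* from stage $k$ is a sequence $z_k,\dots,z_p\in\mathbb F$, together with control values $\sigma_j$ and velocities $v_j$, such that $z_{j+1}=z_j+\tau v_j$ and

$$(j,a,\sigma_j,v_j)\in\mathcal E\quad\text{whenever }a\in\mathbb G,\ \|a-z_j\|\le\rho. \tag{4.3}$$

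The cost of its translate by $y$ is

$$\Gamma(y):=\sum_{j=k}^{p-1}c(z_j+y,\sigma_j,v_j)+\psi(z_p+y).$$

**Problem Q.** Choose random weights $w$ so that, for every guide, $\mathbb E\,W_k^w(z_k+y)$ exceeds $\mathbb E\,\Gamma(y)$ by at most a small tolerance. Here $y$ has distribution $\bar\kappa$ and is independent of $w$.

**Remark 4.1.** Interpolating values on $\mathbb G$ does not prevent the accumulation of errors. Take $\dot x=1/2$, $\Phi(x)=|x-1/2|$ and $\ell=\tau$. The true cost is zero. Linear interpolation at every step returns $\mathbb E|X/p-1/2|$, where $X$ is binomial with parameters $p$ and $1/2$. This has order $\sqrt\ell$. Thus no estimate linear in both mesh sizes holds for that recursion over all Lipschitz data.

## 5 Solving Problem Q

Let $p^{-2}\le\beta\le p^{-1}$ and $S:=\lceil\beta^{-2}\log(2+|\mathcal E|)\rceil$.

**Algorithm 5.1.**

1. Set $w^1_e=1$ for every $e\in\mathcal E$.
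2. For $i=1,\dots,S$, and for each $e=(j,a,\sigma,v)\in\mathcal E$, draw $y$ from $\kappa$. Using the weights $w^i$, simulate two runs from $(j,a+y)$. The first is an ordinary run, and the second is forced to begin with $e$. If their costs are $R$ and $R'$, set
$$w^{i+1}_e=w^i_e\,\big(1+\beta(R-R')\big).$$
3. Return $w=w^i$, with $i$ drawn uniformly from $\{1,\dots,S\}$.

Since $|R-R'|\le4B$, the weights remain positive when $p$ is large.

**Theorem 5.1.** For large $p$, Algorithm 5.1 uses $\tilde O(p\beta^{-2}|\mathcal E|)$ operations. For every guide, its output satisfies

$$\mathbb E\,W_k^w(z_k+y)\le\mathbb E\,\Gamma(y)+O(p\beta). \tag{5.1}$$

**Proof.** In each round, store the cumulative weights of the moves at each pair $(j,a)$. Only $\tilde O(1)$ base points lie within $\rho$ of a given position. Hence a move can be drawn in $\tilde O(1)$ operations, by choosing its base point and then using binary search. There are $2S|\mathcal E|$ runs, each with at most $p$ steps. This gives the operation count.

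For $e=(j,a,\sigma,v)$, the conditional mean of $R-R'$ under weights $w$ is

$$D_e(w):=\sum_{z\in\mathbb F}\kappa(z-a)\big[W_j^w(z)-c(z,\sigma,v)-W_{j+1}^w(z+\tau v)\big].$$

Fix $j$ and $z$. By the definition of a run, the brackets sum to zero over the moves of stage $j$ when they are weighted by (4.2). This is also true at a stuck position, where all those weights vanish. Summing over $j$ and $z$ gives

$$\sum_{e\in\mathcal E}w_eD_e(w)=0.$$

The expected total weight therefore remains equal to $|\mathcal E|$. By Jensen's inequality, $\mathbb E\log w_e^{S+1}\le\log|\mathcal E|$ for each $e$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,

$$\beta\sum_{i=1}^S\mathbb E\,D_e(w^i)-16B^2\beta^2S\le\log|\mathcal E|.$$

Thus the output satisfies

$$\mathbb E\,D_e(w)\le(1+16B^2)\beta,\qquad e\in\mathcal E. \tag{5.2}$$

Now fix a guide. Put $\bar W_j:=\mathbb E\,W_j^w$ and

$$\Delta_j(z):=\bar W_j(z)-c(z,\sigma_j,v_j)-\bar W_{j+1}(z+\tau v_j).$$

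By (4.3) and (5.2), we have $\sum_z\kappa(z-a)\Delta_j(z)\le O(\beta)$ for every $a$ in the support of $\pi_{z_j}$. Average this inequality with respect to $\pi_{z_j}$. Since $|\Delta_j|\le5B$ and $\beta\ge p^{-2}$, estimate (4.1) yields

$$\sum_y\bar\kappa(y)\Delta_j(z_j+y)\le O(\beta).$$

Sum over $j=k,\dots,p-1$. The terms involving $\bar W_j$ telescope, and $\bar W_p=\psi$. This proves (5.1). $\square$

The error that accumulates over the stages is proportional to $\beta$. It can be reduced by performing more rounds, without refining the grid. For this reason, the number of time steps adds only a constant to the exponents below.

## 6 Complexity of computing suboptimal controls

We begin with the constrained problem.

**Theorem 6.1.** Under Assumption 2.1, and for sufficiently small $\epsilon$, Problem P can be solved with probability at least $1-\epsilon$ in $\tilde O(\epsilon^{-(n+r+4)})$ operations. Any control returned is feasible at all times and has $\tilde O(1/\epsilon)$ pieces.

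**Proof.** Take $d=n$, $p=\lceil\epsilon^{-1}\log^3(1/\epsilon)\rceil$, $\ell=\tau$ and $\beta=1/(\mu p)$. Then $\rho=o(\epsilon)$. Let $\mathcal E$ consist of all moves satisfying

$$\|a\|\le L+1,\qquad h(a,\sigma)\ge\epsilon/2,\qquad\|v-f(a,\sigma)\|\le(2L+1)\rho. \tag{6.1}$$

There are $\tilde O(p^{n+r+1})$ such moves. Given a threshold $\theta$, set $B=1$ and $c=0$. Let $\psi(z)=0$ if $\Phi(z)\le\theta$, and let $\psi(z)=1$ otherwise.

A *trial* applies Algorithm 5.1 and then simulates one run from $(0,y)$, with $y$ drawn from $\bar\kappa$. It *succeeds* if this run costs zero. By Theorem 5.1, a trial uses $\tilde O(p^{n+r+4})$ operations.

A successful run supplies a word $\omega$. Each of its positions before stage $p$ is within $\rho$ of the base point used there. Hence (6.1) and Lemma 3.2 give

$$h(x(t|u^\omega),u^\omega(t))\ge\epsilon/2-O(\rho)>0\quad(t\in[0,1]),\qquad J(u^\omega)\le\theta+O(\rho). \tag{6.2}$$

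Next, suppose that $\theta\ge J^*_\epsilon+\epsilon/4$. Choose a control with margin $\epsilon$ and cost at most $J^*_\epsilon+\epsilon/8$, and let $x_k,\sigma_k$ be given by Theorem 3.1. Let $v_k\in\mathbb G$ be nearest to $f(x_k,\sigma_k)$. Define $z_0=0$ and $z_{k+1}=z_k+\tau v_k$, so that $\|z_k-x_k\|\le\ell$.

Every $a\in\mathbb G$ within $\rho$ of $z_k$ is within $2\rho$ of $x_k$. Thus $(k,a,\sigma_k,v_k)$ satisfies (6.1), and the sequence is a guide. Moreover, for $\|y\|\le\rho$,

$$\Phi(z_p+y)\le J^*_\epsilon+\epsilon/8+O(\rho)\le\theta,$$

so $\Gamma(y)=0$. By (5.1), the trial fails with probability $O(1/\mu)\le1/2$.

Test a threshold by performing $3\mu$ independent trials. A threshold of at least $J^*_\epsilon+\epsilon/4$ then produces no success with probability at most $p^{-2}$. First test $L+1$. Then bisect $[-L,L+1]$, lowering the upper endpoint after a success and raising the lower endpoint otherwise. Stop when the length is at most $\epsilon/4$.

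With probability $1-O(\mu p^{-2})$, the upper endpoint has a successful word and the lower endpoint is less than $J^*_\epsilon+\epsilon/4$. By (6.2), this word solves Problem P. Its Euler cost serves as $\hat J$, by Lemma 3.2. $\square$

We now turn to Problem P$_0$, under Assumption 2.2. We will use a grid of spacing about $\sqrt\epsilon$ and recover the lost accuracy with a costate. This doubles the dimension, but only about $\ell^{-n}$ points of the enlarged grid will be needed.

Let $p$ be a perfect square, $\ell=p^{-1/2}$ and $d=2n$. Write $z=(x,\lambda)$, and let a superscript $x$ denote the first $n$ components of a vector. Define

$$F(z,\sigma):=\big(f(x,\sigma),\,-f_x(x,\sigma)^T\lambda\big).$$

For $\omega=(\sigma_k,\dots,\sigma_{p-1})$, let $J_k(x,\omega)$ be the value of $\Phi(x_p)$ obtained from (3.1) with $x_k=x$. For $j>k$, the notation $J_j(\cdot,\omega)$ refers to the tail of $\omega$. Put $V_k:=\min_\omega J_k(\cdot,\omega)$.

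By the chain rule and the discrete Gronwall inequality, the gradients $\nabla J_k(\cdot,\omega)$ are bounded and Lipschitz, uniformly in $k$, $\omega$ and $p$. Fix an integer $K=O(1)$ such that $\|\nabla J_k\|\le K$ and

$$|J_k(\xi,\omega)-J_k(x,\omega)-\nabla J_k(x,\omega)\cdot(\xi-x)|\le K|\xi-x|^2. \tag{6.3}$$

On $\{\|\lambda\|\le K+1\}$, the function $F$ is bounded and Lipschitz in $z$.

**Lemma 6.1.** Let $z_j=(x_j,\lambda_j)$, $j=k,\dots,p$, satisfy $\|\lambda_j\|\le K+1$ and

$$z_{j+1}=z_j+\tau v_j,\qquad v_j=F(z_j,\sigma_j)+O(\rho),\qquad\lambda_p=\nabla\Phi(x_p)+O(\rho).$$

Then $\nabla J_k(x_k,\omega)=\lambda_k+O(\rho)$, and

$$\Phi(x_p)+\sum_{j=k}^{p-1}\tau\lambda_j\cdot\big(f(x_j,\sigma_j)-v_j^x\big)=J_k(x_k,\omega)+O(\rho^2).$$

**Proof.** Put $b_j:=f(x_j,\sigma_j)-v_j^x=O(\rho)$ and $g_j:=\nabla J_j(x_j,\omega)$. One Euler step takes $x_j$ to $x_{j+1}+\tau b_j$. Hence

$$g_j=(I+\tau f_x(x_j,\sigma_j))^Tg_{j+1}+O(\tau\rho).$$

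Since $\tau\le\rho$, the $\lambda_j$ satisfy the same relation. Also, $g_p-\lambda_p=O(\rho)$. Gronwall's inequality, applied backwards, gives $g_j-\lambda_j=O(\rho)$ for all $j$. By (6.3),

$$J_j(x_j,\omega)-J_{j+1}(x_{j+1},\omega)=\tau g_{j+1}\cdot b_j+O(\tau^2\rho^2)=\tau\lambda_j\cdot b_j+O(\tau\rho^2).$$

Summing over $j$ completes the proof. $\square$

The next lemma limits the number of base points. A *record* at stage $k$ is a triple

$$(x,\lambda,\gamma)=\big(x,\nabla J_k(x,\omega),J_k(x,\omega)\big),\qquad\|x\|\le L+1.$$

By (6.3), its paraboloid

$$\Pi(\xi):=\gamma+\lambda\cdot(\xi-x)+K|\xi-x|^2$$

lies above $V_k$. Its *label* is a point $\zeta\in\ell\mathbb Z^n$ nearest to $\lambda-4Kx$, and its *score* is $s:=\gamma-\zeta\cdot x-2K|x|^2$. To *prune* a list of records, keep one record of least score for each label. At most $O(\ell^{-n})$ records remain.

**Lemma 6.2.** Suppose that a list contains a record with

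$$(x,\lambda)=(x^*,\lambda^*)+O(\rho),\qquad\Pi(x^*)\le V_k(x^*)+O(\rho^2).$$

Then the pruned list contains a record with $(x',\lambda')=(x^*,\lambda^*)+O(\rho)$.

**Proof.** Let primes denote the retained record with the same label $\zeta$. Expanding the square gives

$$\Pi(\xi)-\zeta\cdot\xi-2K|\xi|^2=s+(\lambda-4Kx-\zeta)\cdot(\xi-x)-K|\xi-x|^2,$$

and likewise for $\Pi'$. Since $\Pi'\ge V_k$, we have $\Pi(x^*)\le\Pi'(x^*)+O(\rho^2)$. Substituting $\xi=x^*$ in the two identities yields

$$s\le s'+O(\ell)\,|x^*-x'|-K|x^*-x'|^2+O(\rho^2).$$

As $s'\le s$, it follows that $x'=x^*+O(\rho)$. The labels agree, so

$$\lambda'-\lambda=4K(x'-x)+O(\ell)=O(\rho).\qquad\square$$

**Theorem 6.2.** Under Assumptions 2.1 and 2.2, and for sufficiently small $\epsilon$, Problem P$_0$ can be solved with probability at least $1-\epsilon$ in $\tilde O(\epsilon^{-(n/2+r+8)})$ operations.

**Proof.** Let $p$ be the least perfect square exceeding $\epsilon^{-1}\log^5(1/\epsilon)$, and take $\beta=p^{-2}$. Then $\rho^2=\mu^4/p=o(\epsilon)$. Define

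$$G_k:=\big\{(x,\nabla J_k(x,\omega)):\ \|x\|\le Lk\tau,\ J_k(x,\omega)=V_k(x)\big\}.$$

Tails of optimal words are optimal. Hence each $z_k^*\in G_k$, with an optimal word $\omega^*$ that defines it, generates state–costate pairs $z_j^*\in G_j$ satisfying

$$z^*_{j+1}=z_j^*+\tau F(z_j^*,\sigma_j^*)+O(\tau^2). \tag{6.4}$$

Working backwards, we construct sets $H_k$ of $O(\ell^{-n})$ points such that, with high probability,

$$\text{every point of }G_k\text{ is within }\mu\rho\text{ of }H_k. \tag{6.5}$$

For $k=p$, take the points $(x,\nabla\Phi(x))$ with $x\in\ell\mathbb Z^n$ and $\|x\|\le L+1$.

*Construction of $H_k$.* For $k\le j<p$, let $A_j$ be the set of points of $\mathbb G$ within $2\mu\rho$ of $H_{j+1}$. Let $\mathcal E$ consist of the moves with

$$j\ge k,\qquad a\in A_j,\qquad\|v-F(a,\sigma)\|\le C_1\rho,$$

where $C_1$ is chosen below. Put $B=L+1$ and

$$c(z,\sigma,v)=\tau\lambda\cdot(f(x,\sigma)-v^x),$$

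clipped to $[-B\tau,B\tau]$. Along runs and translated guides this quantity is $O(\tau\rho)$, so the clipping is inactive. Let $\psi(z)=\Phi(x)$ if $\|\lambda-\nabla\Phi(x)\|\le C_1\rho$, and let $\psi(z)=B$ otherwise.

Perform $p$ independent trials. Each applies Algorithm 5.1. It then simulates one run from $(k,a+y)$, with $y$ drawn from $\bar\kappa$, for every $a\in A_k$ with $\|a^x\|\le L+1$. Whenever a run reaches stage $p$, compute the record of its word at $a^x$. Prune all these records, and let $H_k$ consist of the remaining pairs $(x,\lambda)$.

*Verification of (6.5).* Condition on $H_{k+1},\dots,H_p$, and suppose that they satisfy (6.5). By (6.4), each $A_j$ contains all points of $\mathbb G$ within $2\rho$ of $G_j$.

Fix $z_k^*=(x^*,\lambda^*)\in G_k$, and let $a\in\mathbb G$ be nearest to it. Let $v_j\in\mathbb G$ be nearest to $p(z_{j+1}^*-z_j^*)$. Put $z_k=a$ and $z_{j+1}=z_j+\tau v_j$. Then $\|z_j-z_j^*\|\le\ell$.

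For $C_1$ sufficiently large, this sequence is a guide with word $\omega^*$, and all its translates by $\|y\|\le\rho$ pass the terminal test. The choice of $C_1$ depends only on $n$ and $L$. Lemma 6.1 and (6.3) give

$$\Gamma(y)=V_k(x^*)+\lambda^*\cdot(a^x+y^x-x^*)+O(\rho^2).$$

Let $R$ be the cost of the run from $(k,a+y)$ in one trial, and set

$$Y:=R-\lambda^*\cdot(a^x+y^x-x^*).$$

Since $p\beta\le\rho^2$, Theorem 5.1 shows that $\mathbb E\,Y\le V_k(x^*)+O(\rho^2)$. Also, $|Y|\le B'$ for a constant $B'$. Applying Markov's inequality to $Y+B'$, we find that

$$Y\le\mathbb E\,Y+\rho^2\le V_k(x^*)+O(\rho^2) \tag{6.6}$$

with probability at least $\rho^2/(2B'+1)$.

A run that is stuck or fails the terminal test has $Y\ge L+1-O(\rho)$. Since $V_k\le L$, such a run cannot satisfy (6.6). Thus Lemma 6.1 applies to any run satisfying (6.6), and its word $\omega$ obeys

$$\nabla J_k(a^x,\omega)=\lambda^*+O(\rho),\qquad J_k(x^*,\omega)=Y+O(\rho^2)\le V_k(x^*)+O(\rho^2). \tag{6.7}$$

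By (6.3), its record has $\Pi(x^*)\le J_k(x^*,\omega)+O(\ell^2)$. Lemma 6.2 now places a point of $H_k$ within $O(\rho)$ of $z_k^*$. The constant here does not depend on $k$ or on the radius used to define $A_j$. In particular, it does not grow during the induction.

The probability that (6.6) fails in all $p$ trials is at most $\exp(-\mu^4/(2B'+1))$. It suffices to consider one $z^*_k$ for each $a$, because any other is within $\ell$ of it. A union bound over the $p^{O(1)}$ choices of $a$ and $k$ establishes (6.5) at all stages, and (6.7) for all the chosen points, with probability at least $1-\epsilon$.

*Output and operation count.* Among the words found at stage $0$, return one that minimizes $J_0(0,\omega)$, and let $\hat J$ be this value. Every point of $G_0$ has $x^*=0$. Hence (6.7), Theorem 3.1 and Lemma 3.2 give

$$J(u^\omega)=\hat J+O(\tau)\le J_0^*+O(\rho^2)\le J_0^*+\epsilon.$$

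Finally, $|\mathcal E|=\tilde O(p^{n/2+r+1})$. Each trial therefore uses $\tilde O(p^{n/2+r+6})$ operations, and there are $p^2$ trials in all. $\square$

**Remark 6.1.** For polynomial data with rational coefficients, both algorithms can be run in finite precision. All positions lie in $\mathbb F$, and the kernels are rational. Round $c$ and $\psi$ to multiples of $p^{-3}$, and compute records and Euler costs to accuracy $p^{-2}$. Theorem 5.1 applies to the rounded costs, and the errors are absorbed by the $O(\rho)$ and $O(\rho^2)$ terms above.

The weights can then be stored exactly with $O(S\log p)$ bits, and the draws can be made by rejection sampling. Each operation costs $\tilde O(S)$ expected bit operations, times a polynomial in the input length. The exponents for bit complexity on a random access machine are thus at most $n+r+6$ and $n/2+r+12$.

## 7 An example—subset sum

We now construct polynomial instances for which these exponents are nearly optimal. We use the randomized form of SETH (see Impagliazzo & Paturi (2001)). It states that for each $\gamma>0$ there is a $k$ such that $k$-SAT on $m$ variables has no bounded-error algorithm with running time $O(2^{(1-\gamma)m})$.

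The subset sum problem asks whether some subset of given positive integers $N_1,\dots,N_m\le N$ has sum $N$. The following result is due to Abboud et al. (2022). Its proof is a reduction from $k$-SAT, so it applies to randomized algorithms under the hypothesis just stated.

**Lemma 7.1.** Under SETH, for every $\gamma>0$ there is a $\gamma'>0$ such that subset sum cannot be solved in time $O(N^{1-\gamma}2^{\gamma'm})$.

We also need polynomials that switch terms on and off. Divide $[0,1]$ into $P$ equal *slots*. The *window* of a slot is the slot widened by $1/(4P)$ on each side. The next lemma is proved in the appendix.

**Lemma 7.2.** Given $\nu\in(0,1/2)$, rational polynomials $\chi_1,\dots,\chi_P$ with the following properties on $[-2,2]$ can be computed in time polynomial in $P$ and $\log(1/\nu)$:

(i) $0\le\chi_j\le1$ and $\int_{-2}^2\chi_j=1/P$;

(ii) $\chi_j\le\nu$ outside window $j$, and $\chi_j\ge1-\nu$ at the midpoint of slot $j$;

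(iii) $\chi_j'$ and $\chi_j''$ are bounded by a polynomial in $P$ and $\log(1/\nu)$.

**Theorem 7.1.** Assume SETH, and fix $n\ge4$ and $r\ge1$. Consider instances whose data are rational polynomials satisfying Assumptions 2.1 and 2.2 with $L=1$, and let $M$ be the input length. No bounded-error algorithm with running time $\epsilon^{-\alpha}M^{O(1)}$ solves

(i) Problem P, if $\alpha<n-3$; or

(ii) Problem P$_0$, if $\alpha<(n-3)/2$.

The same bounds apply to computing $J_0^*$ to within $\epsilon$.

**Proof.** We may take $r=1$ and $m\ge2$. In this proof, put $d:=n-3$ and $b:=\lfloor N^{1/d}\rfloor+1$.

Write each $N_i$ as a vector of $d$ digits in base $b$. When a subset is added, each carry lies in $\{0,\dots,m-1\}$. Hence a subset has sum $N$ exactly when its digit vectors add up to one of at most $m^{d-1}$ explicit integer vectors, each of norm at most $mb$. We treat these targets separately.

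Dividing by $2mb$, we obtain vectors $q_1,\dots,q_m,q\in\mathbb R^d$ with $\sum_i\|q_i\|\le1/2$ and $\|q\|\le1/2$. Put $\delta:=1/(4mb)$. We must distinguish two cases:

- *Yes:* $\sum_is_iq_i=q$ for some $s\in\{0,1\}^m$.
- *No:* $\|\sum_is_iq_i-q\|\ge2\delta$ for every $s\in\{0,1\}^m$.

*The constrained instance.* The states are a clock $t$, scalars $y$ and $\eta$, and a vector $\xi\in\mathbb R^d$. Take $P=2(1+5m+2d)+1$. The odd-numbered slots are idle. The even-numbered slots, whose windows are disjoint, receive the following tasks in order:

1. Set $\eta$.
2. For $i=1,\dots,m$: set $y$; test $y$; test $1-y$; test $y^2-y$; add $q_i$.
3. For $l=1,\dots,d$: test the $l$th component of $\xi-q$; test its negative.

Let $\varphi_j(y,\xi)$ be the expression tested in slot $j$, and let $j(i)$ be the slot in which $q_i$ is added. Define

$$\dot t=1,\qquad\dot\eta=P\chi_2(t)u,\qquad\dot y=P\sum_{j\text{ sets }y}\chi_j(t)u,\qquad\dot\xi=P\sum_{i=1}^m\chi_{j(i)}(t)\,q_iy,$$

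and

$$h=1+\sum_{j\text{ is a test}}\chi_j(t)\big(\eta+\varphi_j(y,\xi)-1\big),\qquad\Phi=\eta.$$

All states are bounded by $m$. Write $\approx$ for equality up to an error $\nu m^{O(1)}$. Choose $\nu$, with $\log(1/\nu)=O(\log(mb))$, so that each such error below is less than $\delta^2/100$.

For any control, $\eta\approx J(u)$ after window 2. There are also numbers $y_i$ such that $y\approx y_i$ from the end of its $i$th setting window until the next one begins. After the last addition, $\xi\approx\sum_iy_iq_i$. On test window $j$, we have

$$h\approx\chi_j(\eta+\varphi_j)+1-\chi_j, \tag{7.1}$$

and elsewhere $h\approx1$. Setting $\eta\approx1$ and all $y_i\approx0$ gives margin $1/4$. Thus every instance is strictly feasible.

Let $\epsilon':=\delta/10$. In the Yes case, use $u=3\epsilon'/2$ on window 2. Use $u=s_i-s_{i-1}$ on the $i$th setting window of $y$, where $s_0=0$, and use $u=0$ elsewhere. Up to the errors above, every tested expression is nonnegative on its window. By (7.1),

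$$J_0^*\le J^*_{\epsilon'}\le2\epsilon'.$$

Conversely, let $u$ be feasible. The constraint is continuous in time, so it holds at the midpoint of each test slot. Hence, for some $\theta\approx J(u)$,

$$-\theta\le y_i\le1+\theta,\qquad y_i(1-y_i)\le\theta,\qquad\Big\|\sum_iy_iq_i-q\Big\|\le\theta.$$

Each $y_i$ is then within $2\theta$ of some $s_i\in\{0,1\}$, and therefore

$$\Big\|\sum_is_iq_i-q\Big\|\le2\theta. \tag{7.2}$$

In the No case, this forces $\theta\ge\delta$, so $J_0^*\ge9\epsilon'$. A solution of Problem P with accuracy $\epsilon'$ thus has $\hat J\le4\epsilon'$ in the Yes case and $\hat J\ge8\epsilon'$ in the No case.

*The unconstrained instance.* Remove the constraint. Replace the equation for $\eta$ and the cost by

$$\dot\eta=P\sum_{i=1}^m\chi_{j(i)}(t)\,y^2(1-y)^2,\qquad\Phi=\eta+|\xi-q|^2.$$

Then $J(u)\approx\theta^2$, where $\theta\ge0$ is defined by

$$\theta^2:=\sum_iy_i^2(1-y_i)^2+\Big|\sum_iy_iq_i-q\Big|^2.$$

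Again, each $y_i$ is within $2\theta$ of $\{0,1\}$, so (7.2) holds. Hence $J_0^*\le\delta^2/100$ in the Yes case, and $J_0^*\ge99\delta^2/100$ in the No case. Accuracy $\epsilon':=\delta^2/10$ separates them.

*Normalization and running time.* Divide $y$ by $\Lambda_1$, and divide $\xi$ and $\eta$ by $\Lambda_2$. Then divide $\Phi$, and $h$ in the constrained instance, by $\Lambda_3$.

The equation for $y$ involves only $t$ and $u$. Those for $\xi$ and $\eta$ involve only $t$, $u$ and $y$. All the data have degree at most four in the variables other than $t$. By Lemma 7.2, we can therefore choose $\Lambda_1,\Lambda_2,\Lambda_3$ in turn, each polynomial in $m$ and $\log N$, so that both assumptions hold with $L=1$.

The required accuracy becomes $\epsilon=\epsilon'/\Lambda_3$, and $M$ is polynomial in $m$ and $\log N$. Run the supposed algorithm on every target, reducing its error probability by majority vote. This solves subset sum in time $N^{\alpha/d}(m\log N)^{O(1)}$ in case (i), and $N^{2\alpha/d}(m\log N)^{O(1)}$ in case (ii). Either bound contradicts Lemma 7.1. The same gaps separate the values of $J_0^*$, which proves the last statement. $\square$

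Combining Theorem 7.1 with Remark 6.1 gives the comparison announced in the introduction.

**Corollary 7.1.** Assume SETH, and fix $r\ge1$. For $n\ge4$, let $\alpha(n)$ and $\alpha_0(n)$ be the infima of the exponents $\alpha$ for which the polynomial instances of Problems P and P$_0$ in Theorem 7.1 can be solved, with bounded error, in time $\epsilon^{-\alpha}M^{O(1)}$. Then

$$n-3\le\alpha(n)\le n+r+6,\qquad\frac{n-3}{2}\le\alpha_0(n)\le\frac n2+r+12.$$

In particular, $\alpha(n)/\alpha_0(n)\to2$ as $n\to\infty$.

**Remark 7.1.** The controls constructed in the proof have only $O(m)$ pieces. The same gaps therefore occur in the approximate problems of Loxton et al. (2009), with $p=O(m)$. Solving those problems globally is subject to the same lower bounds, even if a factor polynomial in $p$ is allowed.

## Conclusion

Under SETH, we have determined the exponent of global optimal control, up to an additive term independent of the state dimension. For smooth data and a fixed number of controls, its leading term is $n$ with a continuous inequality constraint and $n/2$ without one. The upper bounds are unconditional. In the constrained case, they need only Lipschitz data and produce exactly feasible controls, whose cost is compared with that of controls having margin $\epsilon$.

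These results are asymptotic. The hidden factors include $(\log(1/\epsilon))^{O(n)}$, and we make no claim that the algorithms are competitive at practical accuracies. We have not determined the additive constants, or whether randomization is necessary. It also remains open whether a single terminal inequality constraint raises the leading term above $n/2$.

## Appendix

**Proof of Lemma 4.1.** By scaling and taking products, we may assume that $d=1$ and $\ell=1$. Let $g_s$ be the centred Gaussian density with variance $s^2$. For $b\in\{1,\tau\}$, $s\ge\mu/\sqrt2$ and any real $m$, Poisson summation gives

$$b\sum_{a\in b\mathbb Z}g_s(a-m)=\sum_{j\in\mathbb Z}e^{-2\pi^2s^2j^2/b^2}\cos(2\pi jm/b)=1+O(e^{-\mu^2}). \tag{A.1}$$

Begin with the families

$$\pi_z(a)=g_\mu(a-z),\qquad\kappa(y)=\tau g_\mu(y),\qquad\bar\kappa(y)=\tau g_{\sqrt2\mu}(y).$$

Each has total mass $1+O(e^{-\mu^2})$. Moreover,

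$$g_\mu(a-z)\,g_\mu(y-a)=g_{\sqrt2\mu}(y-z)\,g_{\mu/\sqrt2}\big(a-(y+z)/2\big).$$

Summing over $a\in\mathbb Z$ and using (A.1), we see that these families satisfy (4.1) with error $O(e^{-\mu^2})$.

If $|y|>\mu^2$ and $s\le\sqrt2\mu$, then $g_s(y)\le2e^{-3\mu^2/16}g_{2s}(y)$. By (A.1), truncating each family at distance $\rho=\mu^2$ and normalizing it changes it by $O(e^{-\mu^2/6})=O(p^{-2})$ in total variation.

The truncated kernels have $O(p\mu^2)$ atoms. Rounding their probabilities to multiples of $p^{-4}$, while preserving total mass, adds a further error of $O(p^{-2})$. The left side of (4.1) changes by at most a constant times the sum of these errors. $\square$

**Proof of Lemma 7.2.** Divide $[-2,2]$ into $4P$ intervals of length $1/P$, and put $s=(t+2)/4$. Choose $D\ge32P$ with $D+1$ divisible by $4P$. Let $X$ be binomial with parameters $D$ and $s$. To interval $i\in\{0,\dots,4P-1\}$, assign the polynomial

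$$\Pr\Big[\frac{i}{4P}\le\frac{X}{D+1}<\frac{i+1}{4P}\Big].$$

Let $\chi_1,\dots,\chi_P$ be the polynomials assigned to the slots in $[0,1]$. Each Bernstein basis polynomial of degree $D$ has integral $1/(D+1)$ over $0\le s\le1$. This proves (i).

Outside window $j$, the event defining $\chi_j$ requires $|X/D-s|\ge1/(32P)$. At the midpoint of slot $j$, the complementary event requires the same deviation. By Hoeffding's inequality, its probability is at most $2\exp(-D/(512P^2))$. Thus (ii) holds with $D=O(P^2\log(1/\nu))$.

Finally, differentiating the Bernstein form gives $|\chi_j'|=O(D)$ and $|\chi_j''|=O(D^2)$, which proves (iii). $\square$
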